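# CONFINED REVISION OF BELIEF COMMITMENT IN SINGLY-CONNECTED NETWORKS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Pearl suggested that local suppression of messages could keep the revision of a most probable explanation from spreading through a belief network. This paper determines how far that is possible in singly-connected networks with $n$ variables and bounded tables. The evidence is an unlimited, adaptively chosen stream of local tests on a fixed state drawn from the model. With high probability, the network must hold an explanation within a fixed small factor of the best whenever the best has posterior probability at least $p$. We show that the worst-case expected number of messages per link, over the entire stream, is $\min\{1/p,\ n\log(1/p)\}$, up to polylogarithmic factors. An explanation of constant probability can thus be maintained forever for the price of polylogarithmically many propagations. Maintaining the best explanation however improbable it is takes about $n^2$ messages per link.

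## 1. Introduction

A physician who has settled on a diagnosis does not rebuild it after every reading of a monitor. Most readings are noted and put aside. A few prompt a second look at one organ, and only rarely is the whole case reopened. Yet we expect her to notice when many small findings have together made another diagnosis more probable.

Pearl [1986] showed how the processors of a singly-connected network can find the most probable explanation by exchanging messages. He also observed that every finding may disturb every variable, even in sections of the network that seem irrelevant to it. He proposed, without proof, that local suppressant mechanisms would keep revision within its natural boundaries.

The proposal meets two obstacles. First, findings that are negligible where they arrive may be decisive in combination. Second, the explanation in force competes with exponentially many rivals. It can be overtaken when the probability of no single hypothesis has changed appreciably.

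Earlier work has reduced the cost of a single finding. Balanced contraction of the network gives logarithmic time per update on a central computer [Delcher, Grove, Kasif & Pearl 1995], and extends to most probable explanations at a cost that grows with the number of variables revised [Sümer, Acar, Ihler & Mettu 2011]. Censoring of small messages has been studied in sensor networks [Çetin et al. 2006]. Bounds on total traffic are known for counts and related statistics [Afek, Awerbuch, Plotkin & Saks 1996; Cormode, Muthukrishnan & Yi 2008]. For fluctuating sums, these bounds grow with the length or the variability of the stream [Liu, Radunović & Vojnović 2012; Felber & Ostrovsky 2015]. We know of no earlier bound for maintaining the best explanation that is independent of the number of findings.

This paper gives such a bound, assuming that the findings are generated by the model, and proves it optimal up to logarithmic factors for bounded tables and fixed tolerance. When the explanations of interest are probable, a finding travels only as far as it is informative about them. When they are improbable, sections of the network are audited at random for the progress made by rivals. The idea of synchronizing at random, at a rate matched to variance, is taken from Liu et al.

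## 2. Review of Belief Revision under a Stream of Evidence

Consider a singly-connected Bayesian network with $n\ge2$ finite variables and one processor for each. The *state* $S_u$ of node $u$ is the joint value of its variable and that variable's parents. No node has more than $K$ states, where $K\ge2$. The distribution $P$ of $S=(S_u)$ is a product of functions of single states and of neighboring pairs of states. This is the only property of $P$ that we use. An *interpretation* assigns a state to every node.

Nature draws $S$ from $P$ once. At step $t=1,2,\ldots$ an *observer* chooses a node $u$ and a matrix $q_t(y\mid s)$ with finitely many outcomes. An outcome $y_t$ is drawn from $q_t(\cdot\mid S_u)$, and processor $u$ is told $q_t$ and $y_t$. Such a *test* may be an exact observation or a piece of virtual evidence. The observer may use the entire history, including the processors' past coin tosses, but has no other access to $S$. The stream need not end.

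Let $P_t$ be the posterior after $t$ tests, and let

$$p_t=\max_w P_t(w)\ \ge\ K^{-n}.$$

Each processor holds a commitment to its own state. These commitments form the interpretation $W_t$.

Processors act only on receiving a test or a message, and the network settles between tests. Tables that depend only on the prior and the parameters are prepared in advance. As in Pearl's scheme, arithmetic is exact. Our messages carry $O(K^3)$ numbers and an address.

Pearl's scheme keeps $P_t(W_t)=p_t$, and may use every link at every step. The cost of a nearly best explanation is governed instead by

$$\Phi=\min\{\,1/p,\ \ n\ln(1/p)\,\}.$$

**Theorem 1.** *Let $0<\varepsilon,\delta\le\frac12$ and $K^{-n}\le p\le\frac12$, and put $L=\ln(nK/\varepsilon\delta)$. Every network as above has a randomized scheme with the following properties, for every observer.*

*(a) With probability at least $1-\delta$, we have $P_t(W_t)\ge e^{-\varepsilon}p_t$ simultaneously for all $t$ with $p_t\ge p$.*

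*(b) The expected number of messages on any one link, over the entire stream, is $O(K^3L^6\varepsilon^{-2}\,\Phi)$.*

**Theorem 2.** *Let $K=16$, $\varepsilon\le\frac12$, $\delta\le\frac18$ and $p\ge16^{-n}$, with $n$ and $1/p$ larger than an absolute constant. There are a singly-connected network and an observer for which every scheme satisfying (a) revises each of $n/2$ variables $\Omega(\Phi/\ln n)$ times in expectation. It also sends that many messages on each of $\Omega(n)$ links.*

Theorem 1 does not require $p_t$ to stay above $p$. The prior may be diffuse, and a probable explanation is caught as soon as it emerges. With $p=K^{-n}$ the guarantee holds at all times. For bounded $K$ and fixed $\varepsilon,\delta$, both bounds are then $n^2$ up to logarithmic factors.

We use two standard inequalities. *Ville's inequality* says that a nonnegative supermartingale started at $m$ ever reaches $x$ with probability at most $m/x$. *Hoeffding's lemma* says that $\ln Ee^Z-EZ\le r^2/8$ if $Z$ lies in an interval of length $r$.

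## 3. Confining Revision in Singly-Connected Networks

### Regions, polls and alarms

Replace each node of degree greater than three by a path of copies, constrained to be equal and simulated by the same processor. One copy receives the node's tests. The resulting tree has degree at most three and at most $2n$ nodes.

We divide the tree in the manner of balanced contraction [Delcher et al. 1995]. A *region* is a connected set $C$ whose *boundary* $\partial C$, the set of its outside neighbors, has at most two nodes. The whole tree is the *root* region. Each region has a *pivot* node, and its *children* are the components left when the pivot is removed. There are at most three children.

Let $v$ be a centroid of $C$, that is, a node whose removal leaves components of size at most $|C|/2$. If $|\partial C|\le1$, the pivot is $v$. Otherwise it is the node nearest to $v$ on the path between the two boundary nodes. In either case every child has at most two boundary nodes. If the pivot differs from $v$, the child containing $v$ has one boundary node, and the other children have size at most $|C|/2$.

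Sizes therefore halve within two generations, and there are $h=O(\log n)$ generations. Every node is the pivot of exactly one region. Every node and every link lies in at most $h$ regions. Since $\partial C$ separates $C$ from the rest of the tree,

$$P(s)=\prod_C P\big(s_{\mathrm{pivot}(C)}\mid s_{\partial C}\big).\tag{1}$$

A *poll* of $C$ evaluates a bottom-up recursion over the subregions of $C$. A request is flooded through $C$, and each pivot sends a table to the pivot of its parent. The result is returned to the node that asked. A poll costs $O(h)$ messages on each link of $C$ and none elsewhere.

An *alarm* is a poll of the root followed by a downward pass that installs new commitments. There is an alarm at time $0$, and commitments change only at alarms. An *epoch* consists of the time of one alarm and all later times before the next.

### A leaky copy of the model

Very improbable boundary values are awkward to monitor. We avoid them by mixing in a little of the uniform distribution, a device familiar from online prediction [Herbster & Warmuth 1998]. Put

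$$\eta=\frac{\varepsilon\delta p}{96n},\qquad R=\frac{K^3}{\eta}.$$

Define a model $Q$ from the top down. Each region has a variable $Z_C$ assigning states to $\partial C$ and to the pivot. Let $B_C$ be the assignment that the parent's variable gives to $\partial C$. It is empty for the root.

Given $B_C=b$, with probability $1-\eta$ the variable $Z_C$ copies $b$ and draws the pivot's state as in (1). Any fixed law is used if $P(b)=0$. With probability $\eta$ the region *leaks*, and $Z_C$ is uniform. The resulting kernel satisfies $\kappa_C(z\mid b)\ge1/R$.

Call $\Omega=(Z_C)$ the *configuration*. In $Q$, let $S_u$ be the state assigned to $u$ by the region of which it is the pivot. Each of the $n$ testable nodes also leaks, independently, with probability $\eta$. In that event all its tests read one fixed, uniformly random state in place of $S_u$.

Extend the observer's strategy arbitrarily to histories that are impossible under $P$. Write $Q_t$ for the posterior in the new model. An alarm installs a configuration $\widehat W_t$ maximizing $Q_t$, found by Pearl's maximization on the tree of regions. The commitments $W_t$ are its pivot states.

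We claim that it suffices to bound the traffic under $Q$, and to show that with $Q$-probability at least $1-\delta/4$,

$$Q_t(\widehat W_t)\ge e^{-\varepsilon/2}\max_\omega Q_t(\omega)\quad\text{for all $t$ with }\max_\omega Q_t(\omega)\ge p/2.\tag{2}$$

The probability of any leak is at most $3n\eta\le\frac12$. Conditioned on no leak, the whole process has its law under $P$. So probabilities and expected costs at most double on passing from $Q$ to $P$.

The posterior probability of a leak is a martingale. By Ville's inequality it stays below $\varepsilon p/8$, except with $Q$-probability $\delta/4$. When it does, $P_t$ and $Q_t$ differ by at most $\varepsilon p/8$ on every event. If also $p_t\ge p$, then $\max Q_t\ge(1-\varepsilon/8)p_t\ge p/2$, and (2) gives

$$P_t(W_t)\ge\big[e^{-\varepsilon/2}(1-\varepsilon/8)-\varepsilon/8\big]p_t\ge(1-3\varepsilon/4)\,p_t\ge e^{-\varepsilon}p_t .$$

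This proves the claim. For the rest of the section, all probabilities and expectations refer to $Q$.

### The supply of information

Let $\ell_u(s)$ be the likelihood of the outcomes so far at $u$, given $S_u=s$, with the leak at $u$ summed out. Define

$$\lambda_C(b)=\sum_z\kappa_C(z\mid b)\,\ell_{\mathrm{pivot}(C)}(z)\prod_{D\text{ child of }C}\lambda_D(z),$$

where each factor reads the appropriate coordinates of $z$. This is the likelihood of the outcomes in $C$ given $B_C=b$. The observer's choices contribute only factors that do not depend on $\Omega$.

Because of the leaks, any two values of $\ell_u$, or of $\lambda_C$, are within a factor $R$ of each other. Each summand above contains at most four such factors, and $\kappa_C\ge1/R$. Hence every value of every $Z_C$ has posterior probability at least $R^{-5}$. In particular,

$$Q_t(B_C=b)\ge R^{-5}.\tag{3}$$

It is convenient to regard the *sensor* at $u$ as a degenerate extra child of the region whose pivot is $u$. It has $B=S_u$, has $\lambda=\ell_u$, and has no variables of its own. Examining it costs no messages.

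For a test inside $C$, let $q^b$ be the law of its outcome given the history and $B_C=b$. For the sensor we write $q^s$. These laws have a common support. The test multiplies $\lambda_C(b)$ by $q^b(y_t)$.

Given $B_C=b$, the process $\ln(\lambda_C(b)/\lambda_C(b'))$ starts at zero and is bounded by $\ln R$ in absolute value. Its increments have conditional mean $KL(q^b\|q^{b'})$, the Kullback–Leibler divergence. Thus, for every region or sensor,

$$E\Big[\sum_{\text{tests in }C}KL(q^b\|q^{b'})\ \Big|\ B_C=b\Big]\le\ln R.\tag{4}$$

Write $H^2(q,q')=\sum_y(\sqrt{q(y)}-\sqrt{q'(y)})^2$. This function is jointly convex, and $H$ is a metric.

**Lemma 1.** *Let $q,q'$ have the same support, draw $y$ from $q$, and put $X=\ln(q'(y)/q(y))$. For $\theta\ge1$,*

$$KL(q\|q')\ge H^2,\qquad E\min(1,X^2)\le7H^2,\qquad E\big[e^{\pm\theta X}\,\mathbf 1_{|X|\le1/\theta}\big]\le1+11\theta^2H^2 .$$

*Proof.* Put $x=e^{X/2}-1$. Then $Ex=-H^2/2$ and $Ex^2=H^2$. The first claim follows from $X\le2x$. Since $|x|\ge(1-e^{-1/2})\min(1,|X|)$, we have $\min(1,X^2)\le6.5x^2$, which gives the second.

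If $|X|\le1/\theta$, then $|X-2x|\le X^2/2$, and so

$$e^{\pm\theta X}\le1\pm\theta X+\theta^2X^2\le1\pm2\theta x+10\theta^2x^2 .$$

The last expression is nonnegative for all $x$. Taking expectations gives the third claim. ∎

Fix $\theta=cL/\varepsilon$, where $c$ is a large absolute constant. We use Rule A if $p\ge1/n$, and Rule B otherwise.

### Rule A: watching the probable rivals

Put $\alpha=p/8$. Let $\Omega_C$ consist of the variables of $C$ and its subregions, and let

$$\mu_t(\omega\mid b)=Q_t(\Omega_C=\omega\mid B_C=b).$$

This depends only on the evidence inside $C$. Call the pair $(b,\omega)$ *heavy* if $\mu_t(\omega\mid b)\ge\alpha$.

Consider a test at a node $u$ of $C$. A pair $(b,\omega)$ predicts its outcome by the law $q^{b,\omega}=q^s$, where $s$ is the state that the pair gives to $u$. The *early list* of $C$ contains every $q^b$, together with $q^{b,\omega}$ for each pair that is heavy before the test. The *late list* is defined likewise from the pairs that are heavy after it. Both lists consist of laws for the outcome of the current test. For the sensor, both consist of all the $q^s$.

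Let $a_C$ be the largest value of $H^2$ between two laws on the early list. The test is *surprising* for $C$ if $q(y_t)>e^{1/\theta}q'(y_t)$ for some $q,q'$ in the union of the two lists.

*Step 1:* Processor $u$ draws one number $U$ uniformly from $[0,1]$. A region or sensor *passes* the test if the test is surprising for it, or if $U<11\theta^2a_C$.

*Step 2:* Processor $u$ checks whether its sensor passes. As long as the last one checked passes, it polls the parent region and checks that.

*Step 3:* If the root passes, $u$ raises an alarm.

The poll returns two tables, indexed by $b$ and by the state $s$ of $u$. They hold the sum and the maximum of $\prod\kappa\prod\ell$ over the inner configurations with that state, before the test. The sums determine each $q^b$. The law $q^s$ belongs to a heavy pair exactly when, for some $b$, the maximum at $(b,s)$ is at least $\alpha$ times the total of the sums for $b$. Multiplying both tables by $q^s(y_t)$ gives the same criterion after the test.

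To see that Step 2 never stops too soon, let $D$ be the child of $C$ containing the test. Each $q^b$ for $C$ is a mixture of the $q^{b'}$ for $D$. A heavy pair for $C$ restricts to a heavy pair for $D$ with the same prediction, since the conditional probability of the restriction is a factor of $\mu_t(\omega\mid b)$. So each list of $C$ lies in the convex hull of the corresponding list of $D$.

It follows that $a_C\le a_D$, and that a test surprising for $C$ is surprising for $D$. If $C$ passes, so does $D$. In particular, an alarm is raised exactly when the root passes.

**Lemma 2.** *Each region or sensor passes $O(K^2\theta^2\alpha^{-1}\ln(1/\alpha)\ln R)$ tests in expectation.*

*Proof.* Fix $C$ and consider only the tests inside it. For a boundary value $b$, put $H_t(\omega)=H^2(q^{b,\omega},q^b)$. Let $I_t(\omega)$ indicate the event

$$\big|\ln\big(q^{b,\omega}(y_t)/q^b(y_t)\big)\big|>1/(4\theta).$$

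By Lemma 1 this event has probability at most $112\theta^2H_t(\omega)$ under either law. Define

$$\xi_t^b=\min\Big\{1,\ \theta^2\max_{\omega\text{ heavy before}}H_t(\omega)\Big\}+\max_{\omega\text{ heavy before or after}}I_t(\omega),$$

with empty maxima equal to zero. This quantity is determined by the history and is at most 2.

Let $b^*$ be the true value of $B_C$. Compare each listed law first with its $q^b$, and then with $q^{b^*}$. The triangle inequality gives

$$\min(1,11\theta^2a_C)\le88\sum_b\big[\xi_t^b+\theta^2H^2(q^b,q^{b^*})\big].$$

A surprising test has, for some $b$, either $\xi_t^b\ge1$ or $|\ln(q^b(y_t)/q^{b^*}(y_t))|>1/(4\theta)$. There are at most $K^2$ values of $b$. By Lemma 1 and (4), the expected number of passes is therefore

$$O\Big(K^2\theta^2\ln R+\sum_bE\sum_t\xi_t^b\Big).\tag{5}$$

We first bound $\sum_t\xi^b_t$ when $b$ is true. Condition on $B_C=b$ and on any initial history. Let $\sigma$ be the first time, from then on, at which the true pair $(b,\Omega_C)$ is heavy. Given $\Omega_C=\omega$, the nonnegative process $-\ln\mu_t(\omega\mid b)$ decreases in conditional mean by $KL(q^{b,\omega}\|q^b)\ge H_t(\omega)$. At time $\sigma$ it is at most $\ln(1/\alpha)$. Hence

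$$E\sum_{t>\sigma}H_t(\Omega_C)\le\ln(1/\alpha).\tag{6}$$

At any moment, if $f\ge0$ is determined by the history, then

$$\sum_{\omega\text{ heavy}}f(\omega)\le\alpha^{-1}E\big[f(\Omega_C)\,\mathbf 1_{\Omega_C\text{ heavy}}\ \big|\ \text{history}\big].\tag{7}$$

Apply (7) before the outcome, with $f=H_t$. By (6), the pairs that are heavy before a test contribute at most $113\theta^2\alpha^{-1}\ln(1/\alpha)$ to the expected remaining sum of the $\xi^b_t$.

Now apply (7) after the outcome, with $f=I_t$. The pairs that are heavy after a test contribute at most

$$\alpha^{-1}\Big(1+E\sum_{t>\sigma}I_t(\Omega_C)\Big)\le\alpha^{-1}\big(1+112\theta^2\ln(1/\alpha)\big).$$

So after any history the expected remaining sum is at most $M=O(\theta^2\alpha^{-1}\ln(1/\alpha))$.

This uniform bound gives an exponential tail, as in Khas'minskii [1959]. Cut the sum into successive blocks, each ending when it reaches $2M$. By Markov's inequality, each new block is completed with conditional probability at most $\frac12$. Thus

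$$Q\Big(\sum_t\xi_t^b>k(2M+2)\ \Big|\ B_C=b\Big)\le2^{-k}.$$

By (3), any event $A$ determined by a finite history satisfies $Q(A)\le R^5Q(A\mid B_C=b)$. The unconditional tail is therefore at most $\min(1,R^52^{-k})$. Summing over $k$ gives $E\sum_t\xi^b_t=O(M\ln R)$. Substitution in (5) proves the lemma. ∎

A region is polled only when one of its children passes. Each link lies in at most $h$ regions, and each poll puts $O(h)$ messages on it. Since $p\ge1/n$, both $\ln R$ and $\ln(1/\alpha)$ are $O(L)$. The expected traffic per link under Rule A is therefore

$$O(K^2L^6\varepsilon^{-2}/p).\tag{8}$$

To prove that the rule is accurate, put $\gamma=\varepsilon/4$ and condition on the history at the start $t_0$ of an epoch. For each full configuration $\omega$, let $\sigma_\omega$ be the first time in the epoch at which $Q_t(\omega)\ge2\alpha$. By Ville's inequality, the expected number of configurations for which this time exists is at most $1/(2\alpha)$.

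From time $\sigma_\omega$ on, consider the two processes

$$\big(Q_t(\omega)/Q_{\sigma_\omega}(\omega)\big)^{\pm\theta}\ \mathbf 1[\text{the epoch has not ended}],$$

stopped when the ratio leaves $[e^{-\gamma},e^\gamma]$. Until then $\omega$ is heavy for the root.

Let $q$ be the law of the next outcome given the history, which is $q^b$ for the root. The test multiplies $Q_t(\omega)$ by $e^X=q^\omega(y)/q(y)$. The epoch can continue only if $|X|\le1/\theta$ and $U\ge11\theta^2a_{\rm root}$. By Lemma 1, each process is multiplied in conditional mean by at most

$$(1+11\theta^2a_{\rm root})(1-11\theta^2a_{\rm root})_+\le1 .$$

Both are therefore supermartingales. The probability that some ratio leaves its interval during the epoch is at most

$$\alpha^{-1}e^{-\theta\gamma}\le8n\,e^{-cL/4}.\tag{9}$$

Suppose that no ratio does. If $\sigma_\omega>t_0$, then $q^\omega$ was on the late list at a test that was not surprising, so $Q_{\sigma_\omega}(\omega)<2\alpha e^{1/\theta}$. Every configuration that starts the epoch below $2\alpha$ thus stays below $2\alpha e^{1/\theta+\gamma}<p/2$.

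Hence a configuration $\omega$ with $Q_t(\omega)\ge p/2$ had $Q_{t_0}(\omega)\ge2\alpha$. So did the incumbent $\widehat W$, which was best at $t_0$. Then

$$Q_t(\widehat W)\ge e^{-\gamma}Q_{t_0}(\widehat W)\ge e^{-\gamma}Q_{t_0}(\omega)\ge e^{-2\gamma}Q_t(\omega),$$

and (2) holds throughout the epoch.

### Rule B: auditing the improbable rivals

When $p$ is small there are too many rivals to watch separately. We watch one smoothed maximum over all of them. Smoothed dynamic programs are standard [Mensch & Blondel 2018], as is varying the smoothing over a tree [Hoda, Gilpin, Peña & Sandholm 2010]. Here the temperature of a region is proportional to its size:

$$\tau_C=\frac{\varepsilon\,|C|}{24\,nh\ln K}.$$

For the regions proper, excluding the sensors, define

$$G_C(b,z)=\ln\kappa_C(z\mid b)+\ln\ell_{\mathrm{pivot}(C)}(z)+\sum_{D\text{ child of }C}F_D(z),$$

$$F_C(b)=\tau_C\ln\sum_z e^{G_C(b,z)/\tau_C}.$$

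The *score* of a configuration is $\sum\ln\kappa+\sum\ln\ell$. It equals $\ln Q_t(\omega)$ up to a term independent of $\omega$. Each smoothing adds between $0$ and $\tau_C\ln K^3$ to a maximum, and $\sum_C|C|\le2nh$. Therefore

$$\max_\omega\mathrm{score}(\omega)\le F_{\rm root}\le\max_\omega\mathrm{score}(\omega)+\varepsilon/4.\tag{10}$$

A test at $u$ adds $x(s)=\ln q^s(y_t)$ to $\ln\ell_u(s)$. Put $d=\max x-\min x$, and let $\Delta$ denote the change caused by the test. For a region $C$ containing $u$, let $\pi_C(z\mid b)=e^{(G_C(b,z)-F_C(b))/\tau_C}$, evaluated before the test. Define the *gains*

$$g_C(b)=\Delta F_C(b)-\sum_z\pi_C(z\mid b)\,\Delta G_C(b,z),\qquad g_C=\max_bg_C(b).$$

The gain measures what $C$ could win by reconsidering its choice in the light of the test.

We have $\Delta F_C(b)=\tau_C\ln\sum_z\pi_C(z\mid b)e^{\Delta G_C(b,z)/\tau_C}$. By induction, all these increments lie in $[\min x,\max x]$. Jensen's inequality and Hoeffding's lemma give

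$$0\le g_C(b)\le d^2/(8\tau_C).\tag{11}$$

Expand the definition of the gain repeatedly, from $C$ down to the region whose pivot is $u$. The kernels $\pi$ along the way induce a law $\nu_{C,b}$ on the states of $u$, fixed before the outcome is seen. Since gains are nonnegative,

$$g_C(b)\ \le\ \Delta F_C(b)-\sum_s\nu_{C,b}(s)\,x(s)\ \le\ \sum_{D\ni u}g_D.\tag{12}$$

*Step 1:* If the sensor at $u$ passes the test, in the sense of Rule A, then $u$ raises an alarm. Otherwise $d\le1/\theta$, and Steps 2 and 3 are carried out.

*Step 2:* For each region $C$ containing $u$, independently, $u$ orders an *audit* with probability $r_C=\min\{1,\theta d^2/(8\tau_C)\}$. The audit is a poll of $C$ that computes $g_C$.

*Step 3:* Each audit raises an alarm with probability $\min(1,\theta g_C)/r_C$.

The last quantity is at most one by (11). The net effect is that region $C$ raises an alarm with probability $\min(1,\theta g_C)$, although $u$ does not know $g_C$ when it decides whether to ask. This is the device of thinning [Lewis & Shedler 1979].

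To bound the traffic, condition on $\Omega$. For a test at $u$, put

$$X_s=x(s)-x(S_u),\qquad V=\sum_sKL(q^{S_u}\|q^s).$$

By (4), the expected sum of $V$ over all tests at $u$ is at most $K\ln R$. Since $d\le2\max_s|X_s|$, Lemma 1 gives $E\min(1,d^2)\le28V$, conditionally on the past. Also $a_{\rm sensor}\le4V$. Step 1 therefore raises $O(\theta^2nK\ln R)$ alarms in expectation. The expected number of audits of $C$ is at most

$$\frac{\theta}{8\tau_C}\cdot28K|C|\ln R=O\big(\theta\varepsilon^{-1}Knh\ln K\ln R\big),\tag{13}$$

whatever the size of $C$.

It remains to count the alarms of Step 3. Put

$$\widetilde F=F_C(b)-\sum_{v\in C}\ln\ell_v(S_v).$$

The recursion for $F_C$ is monotone and commutes with adding constants. Also $\ell_v(s)\le R\,\ell_v(S_v)$. So $\widetilde F$ never exceeds its initial value by more than $|C|\ln R$.

The left half of (12) reads $g_C(b)\le\Delta\widetilde F-\sum_s\nu_{C,b}(s)X_s$. The conditional mean of $-\sum_s\nu_{C,b}(s)X_s$ is at most $V$. Summing over the tests in $C$ gives

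$$E\sum g_C(b)\le(K+1)\,|C|\ln R.$$

Summing next over $b$ and $C$, we find that Step 3 raises $O(\theta K^3nh\ln R)$ alarms in expectation.

Each alarm puts $O(h)$ messages on a link. The audits contribute $O(h^2)$ times (13). The expected traffic per link under Rule B is therefore

$$O(K^3L^5\varepsilon^{-2}\,n\ln R).\tag{14}$$

To prove that the rule is accurate, condition on $\Omega$ and on the history at the start of an epoch. Let $\rho_t=F_{\rm root}-\mathrm{score}(\widehat W)$. By (10), $\rho$ starts at $\varepsilon/4$ or less, and (2) holds as long as $\rho_t\le\varepsilon/2$.

Consider a test at $u$. Let $w$ be the incumbent's state at $u$, and let $\nu$ be the law in (12) for the root. The right half of (12), with convexity, gives

$$e^{\theta\Delta\rho/2}\le\tfrac12\Big(\sum_s\nu(s)e^{\theta X_s}+e^{-\theta X_w}\Big)\exp\Big(\tfrac\theta2\sum_{C\ni u}g_C\Big).$$

Given the outcome, Steps 2 and 3 raise no alarm with probability at most $\exp(-\theta\sum g_C)$. This absorbs the last factor. Step 1 raises no alarm only if every $|X_s|\le1/\theta$ and $U\ge11\theta^2a_{\rm sensor}$. By Lemma 1, the process

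$$e^{\theta\rho_t/2}\ \mathbf 1[\text{the epoch has not ended}]$$

is multiplied in conditional mean by at most $(1+11\theta^2a_{\rm sensor})(1-11\theta^2a_{\rm sensor})_+\le1$. It is a supermartingale, and so (2) fails during the epoch with probability at most

$$e^{-\theta\varepsilon/8}=e^{-cL/8}.\tag{15}$$

No union bound over the rivals was needed.

### Completing the proof of Theorem 1

Since $p\ge K^{-n}$, we have $\ln R=O(L+n\ln K)$. Under either rule, the expected number of epochs is thus at most $c^2e^{O(L)}$, with the implied constant independent of $c$. Multiplying by (9) or (15) shows that, for large enough $c$, statement (2) fails with probability at most $\delta/4$. This proves (a).

If $p\ge1/n$, then $1/p=O(\Phi)$, and (8) proves (b). If $p<1/n$, then $n\ln(1/p)\le(1+\ln n)/p$. Hence $n\ln R=O(nL+n\ln(1/p))=O(L\Phi)$, and (14) proves (b). ∎

## 4. Illustrating the Limits of Confinement

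To see why the cost cannot be lower, consider a machine with an even number $N$ of components, at most one of which is faulty. Each component is the faulty one with probability $1/(2N)$. With probability $\frac12$ there is no fault.

We represent the machine by a chain $T_1\to\cdots\to T_N$. The variable $T_i$ has four values: no fault so far, a fault here, an earlier fault at an odd position, and an earlier fault at an even position. A child $Y_1$ of $T_N$ reports *none*, *odd* or *even*. It is followed by a chain of exact copies $Y_2,\ldots,Y_k$.

Fix an integer $J\ge1$, and give $Y_1$ another $m=J+\lceil\log_2N\rceil$ binary children. They are independent fair coins if there is no fault, and zero otherwise. These anticipatory nodes are never observed. They divide the hypothesis of no fault into interpretations of prior probability $2^{-m-1}$ each. A fault at $i$ corresponds to a single interpretation. The network is singly-connected, with $K\le16$.

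A test of component $i$ is positive with probability $\frac23$ if $i$ is faulty, and with probability $\frac13$ otherwise. Relative to all other interpretations, it doubles or halves the weight of fault $i$. Let the *level* of $i$ be its number of positive outcomes minus its number of negative ones. Fault $i$ then has weight $2^{\text{level}}/(2N)$, and the faultless interpretations keep their prior weights.

The observer works in rounds $r=1,\ldots,J$. In round $r$ she visits the components in order, testing each until its level reaches $-r$.

Suppose the first outcome in the visit to $i$ is positive. Then $i$ has level $2-r$, and every other component has level at most $1-r$. By the choice of $m$, fault $i$ is at least twice as probable as any other interpretation. The total weight is at most 2, so its posterior probability is at least $2^{-J}/N$.

Assume that $p\le2^{-J}/N$. Since $e^{-\varepsilon}>\frac12$, a successful scheme must at this moment be committed to fault $i$. In particular, every $Y_j$ must report the parity of $i$.

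With probability $\frac12$ there is no fault. Every visit then ends, almost surely, because the levels drift downward. In each round, pair the components as $(1,2),(3,4),\ldots$. Both visits in a pair begin with a positive outcome with probability $\frac19$, independently over pairs and rounds. Each such pair forces every $Y_j$ to change.

A binomial variable is at least the floor of its mean with probability at least $\frac12$. Hence, with probability at least $\frac14-\delta\ge\frac18$, every $Y_j$ changes at least $\lfloor JN/18\rfloor$ times. No test is made on the chain of copies, so each change of $Y_k$ requires a message on each link of that chain.

Given $n$ and $p$, let $N$ be the largest even integer not exceeding $\min\{n/8,\ 1/(2p)\}$, and let

$$J=\min\big\{\lfloor n/8\rfloor,\ \lfloor\log_2(1/(Np))\rfloor\big\}.$$

Then $J\ge1$ and $p\le2^{-J}/N$, and $k=n-N-m\ge n/2$ nodes remain for the copies. There are three cases:

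1. If $p\ge1/n$, then $JN=\Omega(1/p)$.
2. If $1/n^2\le p<1/n$, then $JN=\Omega(n)$, while $\Phi\le2n\ln n$.
3. If $16^{-n}\le p<1/n^2$, then $JN=\Omega(n\ln(1/p))$.

In each case $JN=\Omega(\Phi/\ln n)$, which proves Theorem 2. ∎

The bound on the number of revisions makes no assumption about how the commitments are computed. It holds even for a central processor that sees all the evidence.

## 5. Dealing with Loops and Hysteresis

Section 3 used only the factorization of $P$ over a tree. Theorem 1 therefore applies to a multiply-connected network once it has been clustered into a join tree, provided that each test concerns a single cluster. Then $n$ is the number of clusters, $K$ is the largest number of joint values of a cluster, and messages are counted on the links of the join tree. As always with clustering, $K$ may be exponentially large.

Pearl noted that people hold on to an interpretation after the evidence has turned against it, and suggested that this hysteresis comes from propagating messages around loops. Our schemes show hysteresis without loops, since they retain an explanation that has been slightly overtaken. The following example shows that a commitment determined by the posterior alone admits no bound on traffic.

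Take a fair binary variable $X$ and one copy of it. Suppose the commitment is a fixed function of $z=P_t(X=1)$, always within a factor $e^{-1/2}$ of the best. It must then differ at $z=\frac14$ and $z=\frac34$. By bisection, for any $\beta>0$ there are points $z,z'$ in that interval, within $\beta$ of each other, at which it differs.

Let $\chi=\min\{z/z',\ (1-z)/(1-z')\}\ge1-4\beta$. Consider a test that is positive with probability $\chi z'/z$ if $X=1$, and with probability $\chi(1-z')/(1-z)$ if $X=0$. Starting from $z$, it moves the posterior to $z'$ with probability $\chi$. A test of the same kind takes the prior to $z$ with probability at least $\frac23$. The observer can then shuttle between $z$ and $z'$, forcing $\Omega(1/\beta)$ revisions of the copy in expectation. Since $\beta$ is arbitrary, no bound independent of the stream is possible. Economy of communication is thus a reason for hysteresis even in a network of two nodes.

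We have not determined the best dependence on $K$ and $\varepsilon$, nor the best power of the logarithm. Our guarantees also do not cover evidence that is not generated by the model.
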